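\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Conformal Lasso Homotopy using Backward Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact conformal prediction with the Lasso requires the whole path of
solutions traced out as one response value varies. Lei (2017) described this
path by an explicit piecewise linear recursion. The delicate part of his
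theorem is that the recursion remains valid after the active set changes,
which he proved by blockwise matrix inversion, separately for entering and
leaving variables. We replace this step by an argument with no matrix
computation and no distinction between the two cases. If a new linear piece
failed to the right of a point of change, then its backward extension would
be optimal to the left, where the solution is already known to be unique. The
proof is self-contained, gives uniqueness on the entire closed range of the
recursion, and also covers the elastic net.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction \citep{VovkGS05} decides whether a candidate response is
plausible by adding it to the sample, fitting the model again, and comparing
the new residual with the others. The candidates that pass form a prediction
set whose coverage rests on exchangeability alone. The price is one fit for
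every real number.

For the Lasso \citep{lasso}, \citet{Lei17} showed how to obtain all these
fits from a single one. His main result (Theorem 3.2 of the arXiv version, to
which we refer throughout) gives a recursion for the linear pieces of the
solution as a function of the candidate response. It states that the
recursion produces the unique Lasso solution, as long as the active
covariance matrices are invertible and the active set changes by one variable
at a time. The difficulty lies at the points of change. There one optimality
constraint is tight, and one has to show that the next piece moves to its
correct side. Lei calls this \emph{validity of continuation}.

Continuation has been approached in several ways, mostly for the path in the
tuning parameter, which goes back to \citet{Osborne00} and \citet{lars}; see
also \citet{Tibshirani13}. \citet{Lei17} treats entering and leaving
variables separately. In each case he inverts a block matrix to compare a
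primal slope on one side of the change with a dual slope on the other, and
then follows the signs. Uniqueness is asserted there but not argued
separately. \citet{Bringmann16} first characterize all outgoing directions by
a nonnegative least squares problem, and then identify the new active set in
three lemmas, one for each kind of event. \citet{Hobson26} likewise obtain
the direction from an auxiliary quadratic program, for a constrained Lasso
with positive definite Hessian. These two methods have the advantage of
handling ties. \citet{MairalYu12} derive piecewise linearity and continuity
from uniqueness, assuming a rank condition along the whole path, and state
the update rule without a proof of continuation.

In this paper we prove Lei's theorem by looking to the left of each point of
change. Every piece is extended to a full line. Near a point of change, all
but one of the optimality constraints on the new line hold strictly, and the
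remaining one is affine. The new line is therefore optimal on at least one
side. It cannot be the left side, since there the previous piece is the only
solution. This argument has the following features.
\begin{enumerate}
  \item Continuation becomes a consequence of uniqueness, which is part of
  the theorem and has to be proved anyway. Slopes of different pieces are
  never compared, and entering and leaving variables are treated together.
  \item Nothing has to be known in advance about the true path beyond the
  point of change. We need no auxiliary optimization problem, and no result
  on continuity or piecewise linearity of Lasso solutions.
  \item One dual vector from the interior of a piece certifies uniqueness on
  the whole closed piece, even if the piece ends in a tie.
\end{enumerate}

The ingredients have precedents. In linear complementarity it is classical
that uniqueness of solutions forces adjacent complementary cones to lie on
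opposite sides of their common facet; see \citet{Samelson58} and
\citet[Chapter 3]{Murty88}. Our continuation step is a local version of that
principle, with uniqueness supplied by the induction. In the Lasso
literature, the closest argument we know is Lemma 17 of \citet{Bringmann16},
which rules out the old active set by contradiction once an outgoing
direction has been constructed. Proving uniqueness by a strict dual
certificate is standard \citep{Fuchs04,ZhangYC15}. The recursion and its
starting point are Lei's. None of these results is assumed in the proof.

Section~\ref{sec:background} recalls the setting. Section~\ref{sec:main}
states and proves the theorem. Section~\ref{sec:examples} examines its
hypotheses in two small examples, and Section~\ref{sec:discussion} comments
on the scope of the argument.

\section{Background}\label{sec:background}

\subsection{The Lasso}
Fix data $(x_i,y_i)_{i=1}^n$ in $\mathbb R^p\times\mathbb R$ and
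$\lambda>0$, where $p$ may exceed $n$. Let $\hat\beta$ minimize
$\frac12\sum_{i=1}^n(y_i-x_i'b)^2+\lambda\|b\|_1$ over $b\in\mathbb R^p$, and
let $\hat v=\sum_{i=1}^n(y_i-x_i'\hat\beta)x_i$ be its dual variable.
Differentiating the objective in a nonzero coordinate gives
\begin{equation}\label{eq:start}
  \hat v_j=\lambda\sign(\hat\beta_j)\quad\text{for } j\in\supp\hat\beta\,.
\end{equation}

\subsection{Conformal prediction with the Lasso}
Let $x=x_{n+1}$ be a new covariate vector, and write the candidate response
as $x'\hat\beta+t$. Let $X$ be the matrix with rows $x_1',\dots,x_{n+1}'$,
and put $y(t)=(y_1,\dots,y_n,x'\hat\beta+t)'$. The augmented Lasso objective
is
\[
  F_t(b)=\tfrac12\|y(t)-Xb\|_2^2+\lambda\|b\|_1\,.
\]
A candidate is accepted or rejected according to the rank of the last
absolute residual at the minimizer of $F_t$. Thus the prediction set can be
read off once this minimizer is known as a function of $t$. At $t=0$ the
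vector $\hat\beta$ fits the new point exactly, so
\begin{equation}\label{eq:start2}
  \hat v=X'\bigl(y(0)-X\hat\beta\bigr)\,.
\end{equation}

\section{Validity of the homotopy}\label{sec:main}

\subsection{The piecewise linear recursion}
We use the following notation.
\begin{itemize}
  \item $\hat\Sigma=n^{-1}\sum_{i=1}^n x_ix_i'$, so that
  $X'X=n\hat\Sigma+xx'$.
  \item Index sets in subscripts select subvectors and submatrices, and
  $\hat\Sigma_J=\hat\Sigma_{J,J}$. If $J$ is empty, then $\hat\Sigma_J$
  counts as invertible and products involving it are zero.
  \item $E(v)=\{j:|v_j|=\lambda\}$ for $v\in\mathbb R^p$.
  \item $(a/b)_{++}$ is $a/b$ if $b\neq0$ and $a/b>0$, and is $\infty$
  otherwise.
\end{itemize}
We follow the path for $t\ge0$. Replacing $x$ by $-x$ turns $F_t$ into
$F_{-t}$, which takes care of the other direction.

The recursion starts from $t_0=0$, $\hat\beta(0)=\hat\beta$, $v(0)=\hat v$
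and $J_0=\supp\hat\beta$. Step $k$ is defined when $t_k<\infty$ and
$\hat\Sigma_{J_k}$ is invertible. With $J=J_k$ and
$c=(1+n^{-1}x_J'\hat\Sigma_J^{-1}x_J)^{-1}$, the slopes
$\eta(k),\gamma(k)\in\mathbb R^p$ are
\begin{equation}\label{eq:slopes}
\begin{aligned}
  \eta_J(k)&=c\,n^{-1}\hat\Sigma_J^{-1}x_J\,, &\qquad \eta_{J^c}(k)&=0\,,\\
  \gamma_J(k)&=0\,, &
  \gamma_{J^c}(k)&=c\,\bigl(x_{J^c}-\hat\Sigma_{J^c,J}\hat\Sigma_J^{-1}x_J\bigr)\,.
\end{aligned}
\end{equation}
They determine \emph{line $k$}, which we define for all real $t$:
\[
  \beta^k(t)=\hat\beta(t_k)+(t-t_k)\eta(k)\,,\qquad
  v^k(t)=v(t_k)+(t-t_k)\gamma(k)\,.
\]
The next point of change is
\begin{equation}\label{eq:next}
  t_{k+1}=t_k+\min_j\tau_j(k)\,,\qquad
  \tau_j(k)=\begin{cases}
    \left(\dfrac{-\hat\beta_j(t_k)}{\eta_j(k)}\right)_{++}, & j\in J_k\,,\\[3ex]
    \left(\dfrac{\lambda\sign(\gamma_j(k))-v_j(t_k)}{\gamma_j(k)}\right)_{++},
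      & j\notin J_k\,.
  \end{cases}
\end{equation}
On $[t_k,t_{k+1}]$ we set $(\hat\beta(t),v(t))=(\beta^k(t),v^k(t))$. Finally,
$J_{k+1}$ is the symmetric difference of $J_k$ and $\{j\}$, where $j$ attains
the minimum in \eqref{eq:next}. If $t_{k+1}=\infty$, the last piece is the
half-line $[t_k,\infty)$.

\subsubsection{A single piece of the homotopy}
The equality part of the optimality conditions holds along the whole of each
line, by construction.

\begin{lemma}\label{lem:line}
For every step $k$ and every $t\in\mathbb R$,
\begin{equation}\label{eq:line}
  v^k(t)=X'\bigl(y(t)-X\beta^k(t)\bigr)\,,\qquad
  \supp\beta^k(t)\subseteq J_k\subseteq E\bigl(v^k(t)\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:slopes}, $x'\eta(k)=1-c$ and $\gamma(k)=cx-n\hat\Sigma\eta(k)$.
Hence $\gamma(k)=x-X'X\eta(k)$, and the two sides of the equation in
\eqref{eq:line} have the same slope. Also $\eta(k)$ vanishes off $J_k$ and
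$\gamma(k)$ vanishes on $J_k$. So it is enough to check \eqref{eq:line} at
$t=t_k$. For $k=0$, use \eqref{eq:start} and \eqref{eq:start2}. For $k\ge1$
it is inherited from line $k-1$, because the index $j$ in which $J_k$ and
$J_{k-1}$ differ satisfies
\begin{equation}\label{eq:corner}
  \hat\beta_j(t_k)=0\,,\qquad |v_j(t_k)|=\lambda\,.
\end{equation}
Indeed, one of these equalities holds along all of line $k-1$, and
\eqref{eq:next} chooses $t_k$ so that the other holds.
\end{proof}

The inequality part is measured by the \emph{slacks}
\[
  s^k_j(t)=\begin{cases}
    \beta^k_j(t)\,v^k_j(t)\,, & j\in J_k\,,\\
    \lambda-|v^k_j(t)|\,, & j\notin J_k\,.
  \end{cases}
\]
In the first case the factor $v^k_j(t)$ is a constant, equal to $\pm\lambda$.
Call line $k$ \emph{feasible} at $t$ if all its slacks are nonnegative there,
and \emph{strictly feasible} if all are positive. At a strictly feasible
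point, both inclusions in \eqref{eq:line} are equalities.

\begin{lemma}\label{lem:unique}
If line $k$ is feasible at $t$, then $\beta^k(t)$ minimizes $F_t$. If the
line is also strictly feasible at some point $u$, then $F_t$ has no other
minimizer.
\end{lemma}

\begin{proof}
Write $\beta=\beta^k(t)$ and $v=v^k(t)$. Feasibility and \eqref{eq:line} give
$\|v\|_\infty\le\lambda$ and $v'\beta=\lambda\|\beta\|_1$. Expanding the
square, we get for every $b$
\[
  F_t(b)-F_t(\beta)=\tfrac12\|X(b-\beta)\|_2^2+\bigl(\lambda\|b\|_1-v'b\bigr)\,.
\]
Both terms are nonnegative. So $\beta$ is a minimizer, and any minimizer $b$
has $Xb=X\beta$ and hence $\|b\|_1=\|\beta\|_1$. The vector $w=v^k(u)$ lies
in the row space of $X$ and agrees with $v$ on $J_k$, so
\[
  w'b=w'\beta=v'\beta=\lambda\|b\|_1\,.
\]
As $|w_j|=\lambda$ on $J_k$ and $|w_j|<\lambda$ elsewhere, $b$ vanishes off
$J_k$. Now $X(b-\beta)=0$ and the invertibility of $\hat\Sigma_{J_k}$ give
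$b=\beta$.
\end{proof}

\subsubsection{Continuation past a point of change}

\begin{definition}
For $k\ge1$, the point of change $t_k$ is \emph{simple} if it is finite and
exactly one index minimizes $\tau_j(k-1)$.
\end{definition}

\begin{theorem}[Lei]\label{thm:main}
Let $K\ge1$. Suppose that $|\hat v_j|<\lambda$ for all $j\notin J_0$, and
that
\begin{enumerate}
  \item $\hat\Sigma_{J_k}$ is invertible for $0\le k\le K-1$;
  \item $t_k$ is simple for $1\le k\le K-1$.
\end{enumerate}
Then $\hat\beta(t)$ is the unique minimizer of $F_t$ for every real
$t\in[0,t_K]$, and $v(t)$ is its dual variable. Moreover,
$\supp\hat\beta(t)=J_k=E(v(t))$ for $t_k<t<t_{k+1}$ and $0\le k\le K-1$.
\end{theorem}

We make two comments on the statement and then give the proof.

\begin{remark}\label{rem:index}
Condition 2 is indexed as in Definition 2 of \citet{Lei17} and as his proof
uses it. His displayed theorem attaches the range $1\le k\le K-1$ to the
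formula for $t_{k+1}$, while its rule for $J_1$ presupposes a single
minimizing index at $t_1$. Read in that way, it assumes that $t_1,\dots,t_K$
are all simple, which is more than we need. A tie at $t_1$ cannot be allowed
when $K\ge2$ (Section~\ref{sec:examples}). In \eqref{eq:slopes} we have also
corrected a misprinted subscript $J_{k-1}^c$ to $J_k^c$.
\end{remark}

\begin{remark}
Nothing is assumed at the endpoint $t_K$ or about the columns of $X$ outside
the sets $J_0,\dots,J_{K-1}$. In particular, the design need not be in
general position.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $k\le K-1$ that
\begin{equation}\label{eq:claim}
  \text{line $k$ is strictly feasible on $(t_k,t_k+\epsilon)$ for some
  $\epsilon>0$.}
\end{equation}
Given \eqref{eq:claim}, the first zero of $s^k_j$ after $t_k$ is
$t_k+\tau_j(k)$, with $\infty$ meaning that there is none. This is the time
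at which $\beta^k_j$ reaches $0$ if $j\in J_k$, and the time at which $v^k_j$
leaves $(-\lambda,\lambda)$ if $j\notin J_k$. So line $k$ is strictly
feasible on $(t_k,t_{k+1})$ and feasible on its closure.
Lemmas~\ref{lem:line} and~\ref{lem:unique} then give all the conclusions on
this piece.

For $k=0$, every slack is positive at $t_0$ by \eqref{eq:start} and the
assumption on $\hat v$, so \eqref{eq:claim} holds by continuity.

Let $k\ge1$, and let $j$ be the index in which $J_k$ and $J_{k-1}$ differ.
Lines $k-1$ and $k$ meet at the simple point $t_k$, so
$s^k_i(t_k)=s^{k-1}_i(t_k)>0$ for all $i\ne j$. By \eqref{eq:corner}, the
remaining slack $s^k_j$ vanishes at $t_k$ and is affine near $t_k$. If its
slope is positive, then \eqref{eq:claim} holds.

Otherwise line $k$ is feasible at some $t\in(t_{k-1},t_k)$, where line $k-1$
is strictly feasible. By Lemma~\ref{lem:unique}, $\beta^k(t)$ is a minimizer
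of $F_t$ and $\beta^{k-1}(t)$ is the only one. So the two lines pass through
the same pair $(\beta,v)$ at $t$, and \eqref{eq:line} gives
\[
  J_{k-1}=\supp\beta\subseteq J_k\subseteq E(v)=J_{k-1}\,.
\]
This contradicts $J_k\neq J_{k-1}$.
\end{proof}

\subsection{The elastic net}\label{sec:en}
Add $\frac\rho2\|b\|_2^2$, with $\rho>0$, to both the original and the
augmented objective. Let $\hat\beta$ now be the elastic net estimate from the
first $n$ points, and let
$\hat v=\sum_{i=1}^n(y_i-x_i'\hat\beta)x_i-\rho\hat\beta$. Lei's extension to
this case follows from the usual data augmentation \citep{enet}.

\begin{corollary}
Theorem~\ref{thm:main} holds for the elastic net with $n\hat\Sigma$ replaced
by $n\hat\Sigma+\rho I_p$, and condition 1 is then automatic.
\end{corollary}

\begin{proof}
Append to the original data the $p$ rows of $\sqrt\rho\,I_p$, each with
response zero. The Lasso objective for these data is the elastic net
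objective. The slopes \eqref{eq:slopes} depend on the original design only
through its Gram matrix, which is now the positive definite matrix
$n\hat\Sigma+\rho I_p$.
\end{proof}

\section{Examples}\label{sec:examples}
In both examples $\lambda=1$ and $y_1=\dots=y_n=0$. Hence
$\hat\beta=\hat v=0$, $J_0=\emptyset$ and $\gamma(0)=x$.

\paragraph{A tie at the last point of change.}
Take $n=1$, $p=2$, and let both rows of $X$ be $(1,1)$. Both dual coordinates
reach the boundary at $t_1=1$. The columns indexed by $E(v(1))$ are equal, so
the familiar sufficient condition for uniqueness, that they be linearly
independent \citep[Lemma 2]{Tibshirani13}, fails. Theorem~\ref{thm:main} with
$K=1$ still shows that $0$ is the only minimizer of $F_1$. This is the reason
for taking the certificate in Lemma~\ref{lem:unique} from another point $u$
of the line. For $t>1$, every nonnegative $b$ with $b_1+b_2=(t-1)/2$ is a
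minimizer, so uniqueness ends exactly at $t_K$.

\paragraph{A tie at an earlier point of change.}
Take $n=p=3$, let the original design be $I_3$, and let $x=(1,1,1/2)'$.
Indices $1$ and $2$ tie at $t_1=1$, and by symmetry we may take $J_1=\{1\}$.
Then $\eta(1)=(1/2,0,0)'$ and $\gamma(1)=(0,1/2,1/4)'$, so that
$\tau(1)=(\infty,\infty,2)$ and $t_2=3$ is simple. On $(1,3]$, however,
$v_2(t)=(1+t)/2>\lambda$, and $\hat\beta(t)$ is not optimal. So condition 2
has to include $t_1$, as claimed in Remark~\ref{rem:index}.

\section{Discussion}\label{sec:discussion}
The two sign conditions that \citet{Lei17} verifies by block inversion are
that an entering coefficient takes the sign of its dual variable, and that
the dual variable of a leaving coefficient moves into $(-\lambda,\lambda)$.
Both say that the tight slack has positive slope, and we have seen that
uniqueness on the preceding piece leaves no alternative. The explicit slopes
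are needed only to check \eqref{eq:line}.

Simplicity of the point of change enters at one place. A single affine slack
that vanishes at $t_k$ is nonnegative on at least one side of $t_k$, whereas
two such slacks can have slopes of opposite signs, as in the second example.
In that situation the one-variable update may fail, and a rule such as that
of \citet{Bringmann16} is needed to select the next piece.

\begin{thebibliography}{99}

\bibitem[Bringmann et~al.(2016)]{Bringmann16}
Bringmann, B., Cremers, D., Krahmer, F., and M\"oller, M. (2016),
``The homotopy method revisited: Computing solution paths of
$\ell_1$-regularized problems,'' arXiv:1605.00071.

\bibitem[Efron et~al.(2004)]{lars}
Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004),
``Least angle regression,'' \emph{The Annals of Statistics}, 32, 407--499.

\bibitem[Fuchs(2004)]{Fuchs04}
Fuchs, J.-J. (2004), ``On sparse representations in arbitrary redundant
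bases,'' \emph{IEEE Transactions on Information Theory}, 50, 1341--1344.

\bibitem[Hobson et~al.(2026)]{Hobson26}
Hobson, M., Butcher, L., and Lentati, L. (2026), ``CLASSO: a practical primal
path-following algorithm for the constrained LASSO,'' arXiv:2610.17024.

\bibitem[Lei(2017)]{Lei17}
Lei, J. (2017), ``Fast exact conformalization of Lasso using piecewise linear
homotopy,'' arXiv:1708.00427.

\bibitem[Mairal and Yu(2012)]{MairalYu12}
Mairal, J. and Yu, B. (2012), ``Complexity analysis of the Lasso
regularization path,'' in \emph{Proceedings of the 29th International
Conference on Machine Learning}, arXiv:1205.0079.

\bibitem[Murty(1988)]{Murty88}
Murty, K.~G. (1988), \emph{Linear Complementarity, Linear and Nonlinear
Programming}, Berlin: Heldermann.

\bibitem[Osborne et~al.(2000)]{Osborne00}
Osborne, M.~R., Presnell, B., and Turlach, B.~A. (2000), ``A new approach to
variable selection in least squares problems,'' \emph{IMA Journal of
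Numerical Analysis}, 20, 389--403.

\bibitem[Samelson et~al.(1958)]{Samelson58}
Samelson, H., Thrall, R.~M., and Wesler, O. (1958), ``A partition theorem for
Euclidean $n$-space,'' \emph{Proceedings of the American Mathematical
Society}, 9, 805--807.

\bibitem[Tibshirani(1996)]{lasso}
Tibshirani, R. (1996), ``Regression shrinkage and selection via the lasso,''
\emph{Journal of the Royal Statistical Society, Series B}, 58, 267--288.

\bibitem[Tibshirani(2013)]{Tibshirani13}
Tibshirani, R.~J. (2013), ``The lasso problem and uniqueness,''
\emph{Electronic Journal of Statistics}, 7, 1456--1490.

\bibitem[Vovk et~al.(2005)]{VovkGS05}
Vovk, V., Gammerman, A., and Shafer, G. (2005), \emph{Algorithmic Learning in
a Random World}, New York: Springer.

\bibitem[Zhang et~al.(2015)]{ZhangYC15}
Zhang, H., Yin, W., and Cheng, L. (2015), ``Necessary and sufficient
conditions of solution uniqueness in 1-norm minimization,'' \emph{Journal of
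Optimization Theory and Applications}, 164, 109--122, arXiv:1209.0652.

\bibitem[Zou and Hastie(2005)]{enet}
Zou, H. and Hastie, T. (2005), ``Regularization and variable selection via
the elastic net,'' \emph{Journal of the Royal Statistical Society, Series B},
67, 301--320.

\end{thebibliography}
\end{document}
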